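# A Short Proof of the MISE Expansion for Generalized Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Delicado and del Río's expansion of the mean integrated squared error of the optimal generalized histogram. It applies to every order $m\ge1$ and every density with $f'\in L^1$ and $f^{(m)}\in L^2$, and hence whenever $f^{(m)}$ is the primitive of an integrable function. The error is a periodic function of the anchor of the bins. Plancherel's formula gives its mean, and one derivative in the anchor bounds its oscillation. If only $f^{(m)}\in L^2$, the expansion holds with $o(1/(nh))$ in place of $O(1/n)$, and for $m\ge 2$ the term $O(1/n)$ can then fail.

**Key-words:** Anchor position, Bernoulli numbers, nonparametric density estimation, orthogonal projection, splines.

**JEL Classification:** C13, C14.

## 1 Introduction

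Consider independent observations $X_1,\dots,X_n$ from a density $f$, and bins of length $h$ centered at $c_j=a+jh$, $j\in\mathbb Z$. We call $a$ the *anchor*. Write $K=K^m$ for the density of a sum of $m$ independent $U([-.5,.5])$ variables, and $K_h(u)=K(u/h)/h$. A *generalized histogram* is an estimator

$$\hat f_w(x)=\sum_{j\in\mathbb Z}w_jK_h(x-c_j),\qquad w\in l^2 .$$

Delicado and del Río (1999), who take $a=-h/2$, choose the weights $\hat w$ by least squares. Their main result, Theorem 2 of that paper, is

$$\mathrm{MISE}(\hat f_{\hat w})=\frac1{nh}+\frac{h^{2m}}{(m!)^2}S_M^2(K^m)\,R(f^{(m)})+O\Big(\frac1n\Big)+o(h^{2m}),\tag{1}$$

where $R(g)=\int g^2$ and $S_M^2(K^m)$ is the constant defined in (5) below. They invert a Gram matrix by solving a difference equation, under an assumption on its characteristic roots that they check numerically. They then combine polynomial reproduction, Taylor expansions in each bin and a covariance calculation.

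Two other approaches are known. The first works with polynomials. Sweldens and Piessens (1994) showed that the error in projecting $x^m$ on splines is a periodic Bernoulli function, and Beśka and Dziedziul (2002) found the limiting projection error for Sobolev functions. Huang (1999) derived the asymptotic bias and variance of projection estimators, including spline estimators. Kirkby *et al.* (2023) survey later work.

The second approach works with frequencies. De Boor *et al.* (1994) and Blu and Unser (1999) describe the projection error through the function $G$ of Section 2, handling the frequency bands of $f$ separately. The closest work to ours is Blu and Unser (2004), which computes the MISE exactly after averaging over the anchor. The averaging idea and the resulting formula are due to Blu and Unser.

Our contribution is the passage from that average to a fixed anchor. Moving the anchor is the same as translating $f$. So the derivative of the bias with respect to the anchor is controlled by the bias for $f'$, whose average is given by the same formula. The fundamental theorem of calculus then completes the argument. This device is familiar from Gallagher's (1967) proof of the large sieve, but we have not seen it used for the present problem.

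Section 2 introduces the kernels of the estimator, and Section 3 bounds the effect of the anchor. The expansion is stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 The Kernels of the Optimal Generalized Histogram

We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm and $\tilde g(\omega)=\int g(x)e^{i\omega x}dx$, so that

$$\tilde K(\omega)=\left(\frac{\sin(\omega/2)}{\omega/2}\right)^m .$$

The optimal weights minimize

$$\phi(w)=\int\hat f_w^2-\frac2n\sum_{i=1}^n\hat f_w(X_i)=\frac1h\,w^{\rm T}Mw-2w^{\rm T}\bar K_h .$$

Here $M_{jk}=\eta(j-k)$, with $\eta(s)=\int K(u)K(u+s)du$, and $\bar K_h$ is the sequence with terms $n^{-1}\sum_iK_h(X_i-c_j)$.

**Proposition 1** *For every $m\ge1$, the matrix $M$ is positive definite and has a bounded inverse on $l^2$. The kernel*

$$Q(t,u)=\sum_{j,k}K(t-j)\,(M^{-1})_{jk}\,K(u-k)$$

*is symmetric and satisfies $Q(t+1,u+1)=Q(t,u)$ and $|Q(t,u)|\le Ce^{-c|t-u|}$ for some $C,c>0$. Moreover,*

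$$\int Q(t,s)Q(s,u)\,ds=Q(t,u),\qquad\int_0^1Q(t,t)\,dt=1.\tag{2}$$

It follows that $\phi$ has the unique minimizer $\hat w=hM^{-1}\bar K_h$, and that

$$\hat f_{\hat w}(x)=\frac1{nh}\sum_{i=1}^nQ\Big(\frac{x-a}h,\frac{X_i-a}h\Big).\tag{3}$$

Thus, at the point $x$, the estimator is an ordinary kernel estimator with kernel

$$L_t(v)=Q(t,t+v),\qquad t=(x-a)/h,\tag{4}$$

and $L_t$ has period one in $t$. The constant in (1) is the mean square of the $m$-th moments of these kernels:

$$S_m(t)=\int v^mL_t(v)\,dv,\qquad S_M^2(K^m)=\int_{-.5}^{.5}S_m^2(t)\,dt.\tag{5}$$

All that we need to know about the bias is contained in the even function

$$G(\omega)=\int_0^1|\tilde L_t(\omega)-1|^2\,dt .$$

**Proposition 2** *For every $m\ge1$ we have $0\le G\le1$ and*

$$\lim_{\omega\to0}\frac{G(\omega)}{\omega^{2m}}=\frac{S_M^2(K^m)}{(m!)^2}=\beta_m,\qquad\text{where }\ \beta_m=\sum_{k\ne0}\frac1{(2\pi k)^{2m}} .$$

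By Euler's formula, $\beta_m=|B_{2m}|/(2m)!$, where $B_{2m}$ is a Bernoulli number.

## 3 The Effect of the Anchor

For $g\in L^2$, put

$$D(g)=\frac1{2\pi}\int G(h\xi)\,|\tilde g(\xi)|^2\,d\xi .$$

Put also

$$q=\sup_t|Q(t,t)-1|,\qquad \delta(h)=\sup_{0\le s\le h}\int|f(x+s)-f(x)|\,dx .$$

The next bound is not asymptotic. Derivatives are understood in the weak sense throughout.

**Proposition 3** *Let $f$ be a density with $f,f'\in L^2$. For all $m$, $n$, $h$ and $a$,*

$$\Big|\mathrm{MISE}(\hat f_{\hat w})-\frac1{nh}-D(f)\Big|\le2h\sqrt{D(f)D(f')}+\frac{q\,\delta(h)}{nh}+\frac{R(f)}n .$$

## 4 Asymptotic Behaviour

In the following statement $h\to0$, and the remainders are uniform in $n$ and $a$.

**Theorem 1** *Let $m\ge1$ and let $f$ be a density.*

*(i) If $f^{(m)}\in L^2$, then (1) holds with $o(1/(nh))$ in place of $O(1/n)$.*

*(ii) If in addition $f'\in L^1$ or $m=1$, then (1) holds.*

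*(iii) In particular, (1) holds if $f^{(m)}$ is absolutely continuous on $\mathbb R$, in the sense that it is the primitive of an integrable function.*

*In each case, the sum of the two leading terms of (1) is minimized by*

$$h_m=\big(2m\beta_mR(f^{(m)})\,n\big)^{-\frac1{2m+1}},$$

*and its minimum is*

$$\mathrm{AMISE}_m=\frac{2m+1}{2m}\big(2m\beta_mR(f^{(m)})\big)^{\frac1{2m+1}}\,n^{-\frac{2m}{2m+1}} .$$

Part (iii) is the theorem of Delicado and del Río, with no assumption on characteristic roots. Their hypothesis of absolute continuity might instead be read locally, or in the $\varepsilon$–$\delta$ sense, with $R(f^{(m)})<\infty$ understood. Part (i) covers those readings, and it gives (1) whenever $nh^{2m+1}$ stays away from zero, as it does for $h_m$. For unrestricted $h$ and $m\ge2$, however, (1) is false under those readings, as the next result shows. This result is not used in the proof of Theorem 1.

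**Proposition 4** *Let $m\ge2$ and $a=-h/2$. There is a density with $f^{(m)}$ Lipschitz and square integrable for which (1) fails along a sequence with $h\to0$ and $nh\to\infty$.*

## 5 Some numerical values and conclusions

Proposition 2 gives the constants in closed form. In Table 1, $c_{h,m}=(2m\beta_m)^{-1/(2m+1)}$ and $c_{A,m}=(2m+1)/(2m\,c_{h,m})$ are the numerical factors in $h_m$ and $\mathrm{AMISE}_m$. The last two rows correct Table 3 of Delicado and del Río (1999), which lists $.001192$ and $.0006136$ for $S_M^2(K^m)$.

| $m$ | $S_M^2(K^m)$ | $c_{h,m}$ | $c_{A,m}$ |
|---|---|---|---|
| 1 | 1/12 | 1.8171 | .8255 |
| 2 | 1/180 | 2.8252 | .4424 |
| 3 | 1/840 | 3.3800 | .3452 |
| 4 | 1/2100 | 3.7628 | .2990 |

Table 1: Constants in the expansion.

The proof saves work in three places. Firstly, the bias and the variance are treated in the same way, by computing a mean over the anchor and bounding the deviation from it. No expansion in bins or covariance matrix is needed. Secondly, inequality (12) replaces both the separation into frequency bands and any approximation of $f$ by smoother functions. Thirdly, the function $G$ that gives the bias also identifies $S_M^2(K^m)$, so polynomial reproduction and Bernoulli splines are not needed. No result on spline approximation is assumed.

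## Appendix: Proofs

**Proposition 1:** This is the classical argument with exponential splines (Schoenberg, 1973). Let

$$Z_t(\omega)=\sum_jK(t-j)e^{i\omega(j-t)},\qquad A(\omega)=\sum_{s\in\mathbb Z}\eta(s)e^{is\omega}.$$

Both sums have finitely many nonzero terms, and $Z_t$ has period one in $t$. Joining the integrals over consecutive unit intervals gives

$$\int_0^1Z_t(\omega)e^{-2\pi ikt}dt=\tilde K(\omega+2\pi k),\qquad\int_0^1|Z_t(\omega)|^2dt=A(\omega).\tag{6}$$

By Parseval's identity, and because $\tilde K$ has no zero in $[-\pi,\pi]$,

$$A(\omega)=\sum_k\tilde K(\omega+2\pi k)^2>0.\tag{7}$$

Under $w\mapsto\sum_jw_je^{ij\omega}$, the matrix $M$ becomes multiplication by $A$. So $M$ is positive definite and boundedly invertible, with $(M^{-1})_{jk}=\nu_{j-k}$, where $\sum_s\nu_se^{is\omega}=1/A(\omega)$. The sequence $\nu$ is real and even, and it decays geometrically because $1/A$ is analytic.

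Since $K$ is bounded and has compact support, this gives the symmetry, periodicity and decay of $Q$. The first identity in (2) is $M^{-1}MM^{-1}=M^{-1}$. The second is $\sum_s\nu_s\eta(s)=(M^{-1}M)_{00}=1$. □

**Proposition 2:** Integrating the series for $Q$ term by term gives

$$\tilde L_t(\omega)=\sum_{j,k}K(t-j)\,\nu_{j-k}\,\tilde K(\omega)e^{i\omega(k-t)}=\frac{\tilde K(\omega)}{A(\omega)}Z_t(\omega).$$

By (6), $Z_t(\omega)$ has mean $\tilde K(\omega)$ and mean square $A(\omega)$ over $t\in[0,1]$. Hence $G=1-\tilde K^2/A$, which lies in $[0,1]$. For $0<|\omega|<2\pi$, (7) and the formula for $\tilde K$ give

$$\frac{A(\omega)}{\tilde K(\omega)^2}=1+\omega^{2m}\sum_{k\ne0}(\omega+2\pi k)^{-2m}.$$

Therefore $G(\omega)/\omega^{2m}\to\beta_m$ as $\omega\to0$.

By the decay of $Q$, the map $\omega\mapsto\tilde L_t(\omega)-1$ is smooth with values in $L^2([0,1],dt)$, and its $m$-th Taylor coefficient at zero is $i^mS_m(t)/m!$. We have just shown that its norm is asymptotic to $\sqrt{\beta_m}\,|\omega|^m$. So its Taylor coefficients of order less than $m$ vanish, and the $m$-th has norm $\sqrt{\beta_m}$. That is, $S_M^2(K^m)/(m!)^2=\beta_m$. □

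**Proposition 3:** For $g\in L^2$, let

$$P_ag(x)=\frac1h\int Q\Big(\frac{x-a}h,\frac{y-a}h\Big)g(y)\,dy=\int L_{(x-a)/h}(v)\,g(x+hv)\,dv .$$

By Proposition 1, $P_a$ is bounded, symmetric and idempotent, so it is an orthogonal projection. By (3), $\hat f_{\hat w}$ is the average of $n$ independent random functions, each with mean $P_af$. By (2), the $i$-th of them has squared norm $Q(u_i,u_i)/h$, where $u_i=(X_i-a)/h$. Hence

$$\mathrm{MISE}(\hat f_{\hat w})=b_f(a)+\frac{V(a)-\|P_af\|^2}n,\tag{8}$$

where $0\le\|P_af\|^2\le R(f)$ and

$$b_g(a)=\|g-P_ag\|^2=\|(I-P_0)\,g(\cdot+a)\|^2,\qquad V(a)=\frac1h\int Q\Big(\frac xh,\frac xh\Big)f(x+a)\,dx .$$

Both $b_g$ and $V$ have period $h$.

*Mean over the anchor.* For fixed $x$, as $a$ runs over $[0,h]$, the index $t=(x-a)/h$ runs over one period. For fixed $t$, the kernel $L_t$ acts by convolution. So the formulas of Fubini and Plancherel give

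$$\frac1h\int_0^hb_g(a)\,da=\int_0^1\!\!\int\Big|\int L_t(v)g(x+hv)\,dv-g(x)\Big|^2dx\,dt=D(g).\tag{9}$$

Likewise, by (2),

$$\frac1h\int_0^hV(a)\,da=\frac1h\int_0^1Q(t,t)\,dt=\frac1h.\tag{10}$$

*Deviation from the mean.* All translates of $f$ have integral one, so $|V(a+s)-V(a)|\le q\,\delta(h)/h$ for $0\le s\le h$. Averaging over $s$ and using (10),

$$|V(a)-1/h|\le q\,\delta(h)/h.\tag{11}$$

Since $f,f'\in L^2$, the map $a\mapsto f(\cdot+a)$ is continuously differentiable in $L^2$, with derivative $f'(\cdot+a)$. Thus

$$|b_f'(a)|=2\,\big|\big\langle(I-P_0)f(\cdot+a),\,(I-P_0)f'(\cdot+a)\big\rangle\big|\le2\sqrt{b_f(a)\,b_{f'}(a)} .$$

A periodic function differs from its mean by at most its variation over a period. By the Cauchy–Schwarz inequality and (9), applied to both $f$ and $f'$,

$$|b_f(a)-D(f)|\le\int_0^h|b_f'(s)|\,ds\le2h\sqrt{D(f)D(f')}.\tag{12}$$

Substituting (11) and (12) in (8) proves the result. □

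**Theorem 1:** (i) Since $|\tilde f|\le1$ and $\xi^m\tilde f\in L^2$, we have $f,f'\in L^2$, and Proposition 3 applies. By Proposition 2, the functions $G(\omega)/\omega^{2m}$ and $G(\omega)/\omega^{2m-2}$ are bounded, and their limits at zero are $\beta_m$ and $0$. Dominated convergence gives

$$\frac{D(f)}{h^{2m}}=\frac1{2\pi}\int\frac{G(h\xi)}{(h\xi)^{2m}}\,\xi^{2m}|\tilde f(\xi)|^2d\xi\longrightarrow\beta_mR(f^{(m)}),$$

$$\frac{h^2D(f')}{h^{2m}}=\frac1{2\pi}\int\frac{G(h\xi)}{(h\xi)^{2m-2}}\,\xi^{2m}|\tilde f(\xi)|^2d\xi\longrightarrow0 .$$

So the first term in the bound of Proposition 3 is $o(h^{2m})$. The other two are $o(1/(nh))$, because $\delta(h)\to0$ by continuity of translation in $L^1$.

(ii) If $f'\in L^1$, then $\delta(h)\le h\int|f'|$. If $m=1$, then $M=I$ and $Q(t,t)=1$, so $q=0$. In either case the last two terms of the bound are $O(1/n)$.

(iii) We check the hypotheses of (ii). For $r=1,\dots,m$, the function

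$$\sum_{j=1}^m\frac{r^j}{j!}f^{(j)}(x)=f(x+r)-f(x)-\int_0^r\frac{(r-s)^m}{m!}f^{(m+1)}(x+s)\,ds$$

is integrable in $x$. The matrix $(r^j)$ is invertible, so $f',\dots,f^{(m)}\in L^1$. Also $f^{(m)}$ is bounded, because $f^{(m+1)}\in L^1$. Hence $f^{(m)}\in L^2$.

Finally, $R(f^{(m)})>0$ because a density is not a polynomial. Differentiating $1/(nh)+\beta_mR(f^{(m)})h^{2m}$ gives $h_m$ and $\mathrm{AMISE}_m$. □

**Proposition 4:** Between consecutive knots, $Q(t,t)$ is a polynomial of degree $2m-2\geq 2$. Indeed, its leading coefficient is $z^{\rm T}M^{-1}z>0$, where $z\ne0$ lists the coefficients of $t^{m-1}$ in the translates $K(t-j)$. So $Q(t,t)$ is not constant, and by (2) it exceeds $1+\gamma$ on some interval, for some $\gamma>0$.

Put $\kappa_h(x)=Q(x/h+1/2,\,x/h+1/2)-1$, and note that $\kappa_h\ge-1$. Take weights $p_j=(1-\varepsilon)\varepsilon^{j-1}$, $j\ge1$, with $\varepsilon=\gamma/(4+\gamma)$. Then $\sum_{i>j}p_i=\gamma p_j/4$.

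We choose lengths $h_j$ and densities $g_j$ recursively. By the argument for (11), $\int\kappa_hg\to0$ as $h\to0$ for every density $g$. So we can take $h_j\le p_j/j$ with

$$\Big|\sum_{i<j}p_i\int\kappa_{h_j}g_i\Big|\le\gamma p_j/4 .$$

Next take a smooth density $g_j$ supported in $\{\kappa_{h_j}>\gamma\}$ whose derivatives of orders $0,\dots,m+1$ have $L^2$ and supremum norms at most one. An average of sufficiently many disjoint translates of one bump, by multiples of $h_j$, has these properties.

The density $f=\sum_jp_jg_j$ has $f^{(m)}$ Lipschitz and square integrable. For $h=h_j$,

$$V(-h_j/2)-\frac1{h_j}=\frac1{h_j}\int\kappa_{h_j}f\ge\frac{\gamma p_j}{h_j}\Big(1-\frac14-\frac14\Big)\ge\frac{\gamma j}2 .$$

Let $n_j=\lceil h_j^{-2m}\rceil$, so that $n_jh_j\to\infty$. By (12) and the proof of Theorem 1(i), $b_f=\beta_mR(f^{(m)})h_j^{2m}+o(1/n_j)$. Then (8) shows that

$$n_j\Big(\mathrm{MISE}(\hat f_{\hat w})-\frac1{n_jh_j}-\beta_mR(f^{(m)})h_j^{2m}\Big)\longrightarrow\infty,$$

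whereas (1) would make this sequence bounded. □
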